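# Mean-Field Corrections to the Longest Common Subsequence Problem by Counting Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two uniform random strings over $S$ letters, treating the matches as independent gives the mean-field estimate $2/(1+\sqrt S)$ for the length per letter of a Longest Common Subsequence (LCS). Boutet de Monvel refined it into estimates $2p_S^{(k)}$, which retain the correlations among matches during $k$ steps of the cavity recursion, and argued that their large $S$ expansion is singular. We give a short proof. For each fixed $k$ and all large $S$, the correction $1/(1+\sqrt S)-p_S^{(k)}$ is a convergent series in $S^{-1/2}$, equal to $\frac1{12}(k-1)(k-2)S^{-5/2}+O(S^{-3})$. The leading coefficient comes from counting the rectangles that touch one side of a triangle. It diverges, as was conjectured, but like $k^2$ rather than $k^3$. These results concern the approximations and do not determine the true LCS constant.

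## I. Introduction

The Longest Common Subsequence (LCS) problem asks for the longest string obtainable from each of two given strings by deleting letters. In the Random String model, the letters $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ are independent and uniform on an alphabet of size $S\ge2$. The mean LCS length divided by $N$ tends to a constant $\gamma_S$ [1], and $\gamma_S\sim2/\sqrt S$ for large $S$ [2]. Exact calculations are obstructed by the dependence among the match variables $\epsilon_{ij}=\delta_{X_i,Y_j}$. The Bernoulli Matching model replaces them by independent variables of mean $1/S$. Its constant is $\gamma^B_S=2p_S^B$, where $p_S^B=1/(1+\sqrt S)$. This was proved by Seppäläinen [3], derived by the cavity method by Boutet de Monvel [4], and proved more simply by Basdevant, Enriquez, Gerin and Gouéré [5].

In [6], Boutet de Monvel restored the correlations within a range $k$ and obtained approximations $\gamma_S^{(k)}=2p_S^{(k)}$. The main finding of that paper is that they behave singularly at large $S$. At fixed $k$, the correction $p^B_S-p_S^{(k)}$ is a series in $S^{-1/2}$ that starts with $A_kS^{-5/2}$, whereas simulations suggest that $\gamma_S^B-\gamma_S$ has order $S^{-3/2}$. Moreover, $A_k$ appears to diverge with $k$. The derivation linearizes a polynomial equation of degree $2k$, using a derivative estimate stated without proof. The values $A_3=1/6$, $A_4=1/2$ and $A_5=1$ come from explicit computation, and the divergence is supported by a heuristic argument predicting growth like $k^3$. Other local comparisons of the two models have since been made [7,8], but we know of no later derivation of this expansion.

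We prove the expansion for every fixed $k$, and find

$$A_k=\frac1{2k}\binom k3=\frac{(k-1)(k-2)}{12}. \tag{1}$$

Two observations replace the computations. First, we compare the Random String model with the Bernoulli model whose match probability makes the *unknown* density stationary. No derivative with respect to the density is then needed, and the leading term can be evaluated with an empty boundary. Second, with an empty boundary the quantity to be averaged is a difference of two chain lengths, which we need only for a single cell and for the four corners of a rectangle. The stationary measures and the special role of rectangles are taken from [6]. Both are rederived in Sections II and III, and the proof is completed in Section IV.

The Appendix, which that proof does not use, gives a short proof of the solution of the Bernoulli Matching model and of the decorrelation property discussed in [6].

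## II. The cavity equations and the Bernoulli Matching fixed point

Let $\epsilon_{ij}\in\{0,1\}$ be any array. We call $(i,j)$ the cell in column $i$ and row $j$, and call it a match if $\epsilon_{ij}=1$. Let $L_{ij}$ be the length of a longest chain of matches in $[1,i]\times[1,j]$, strictly increasing in both coordinates. For strings this is the LCS length of two prefixes. It vanishes on the axes and satisfies

$$L_{ij}=\max(L_{i-1,j},\,L_{i,j-1},\,L_{i-1,j-1}+\epsilon_{ij}). \tag{2}$$

Introduce the gradients $\nu_{ij}=L_{ij}-L_{i-1,j}$ and $\mu_{ij}=L_{ij}-L_{i,j-1}$. Each column carries a value $\nu$ upwards, and each row carries a value $\mu$ to the right. By (2), the cell $(i,j)$ turns the incoming pair $(\nu_{i,j-1},\mu_{i-1,j})$ into the outgoing pair $(\nu_{ij},\mu_{ij})$ according to

$$(1,0)\to(1,0),\quad (0,1)\to(0,1),\quad (1,1)\to(0,0),\quad (0,0)\to(\epsilon_{ij},\epsilon_{ij}). \tag{3}$$

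These are the cavity equations of [6]. They make sense for arbitrary inputs in $\{0,1\}$, and they have three well-known properties (see [5,6,8]).

*Conservation.* A cell preserves $\nu-\mu$.

*Monotonicity.* At fixed matches, raising the input $\nu$'s and lowering the input $\mu$'s can only raise each $\nu_{ij}$ and lower each $\mu_{ij}$. For one cell this is read from (3), and the general case follows by induction.

*Stationarity.* Suppose that the input $\nu$'s, the input $\mu$'s and the $\epsilon$'s are all independent, with respective means $a$, $b$ and $w$, where

$$ab=w(1-a)(1-b). \tag{4}$$

The transitions $(1,1)\to(0,0)$ and $(0,0)\to(1,1)$ then have equal probability, so a cell preserves the joint law of its pair. Treat the cells one at a time, each after its left and lower neighbours. Each step affects one row and one column and uses a fresh $\epsilon$. Hence at every stage the values carried by the columns and rows are independent, with means $a$ and $b$.

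For $w=1/S$, the symmetric solution of (4) in $[0,1]$ is $a=b=p_S^B$.

## III. Independent matches versus string matches

Put $q=1/S$, and write $\epsilon_E=\prod_{(i,j)\in E}\epsilon_{ij}$ for a finite set $E$ of cells. In the Bernoulli Matching model its mean is $q^{|E|}$.

To find its mean for strings, view each cell $(i,j)\in E$ as an edge joining column $i$ to row $j$. Let $\rho(E)$ be the number of vertices of this bipartite graph minus its number of components. We have $\epsilon_E=1$ exactly when the letters are constant on each component. Thus, as in the cluster expansion of the Potts model [9],

$$\langle\epsilon_E\rangle=q^{\rho(E)}. \tag{5}$$

If the graph is a forest, then $\rho(E)=|E|$ and the two models agree. Otherwise it contains a cycle, so $|E|\ge4$ and some component has at least two rows and two columns. In that case $\rho(E)\ge3$, with equality exactly when $E=\{i,i'\}\times\{j,j'\}$ for some $i<i'$ and $j<j'$. We call such a set a *rectangle*. It follows that

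$$d_E(q)=\frac{q^{|E|}-q^{\rho(E)}}{q^3}\ \text{ is a polynomial, with }\ d_E(0)=\begin{cases}-1&\text{if $E$ is a rectangle,}\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

## IV. Corrections due to correlations

We recall the level $k$ approximation of [6]. Iterating (3) $k$ times expresses $\nu_{kk}$ in terms of the matches in the triangle

$$T_k=\{(i,j):1\le i,j\le k,\ i+j>k\}$$

and of the $2k$ inputs entering its cells with $i+j=k+1$. Draw the matches from the Random String model. Take the inputs independent of each other and of the strings, each with mean $p$. Then $f_S^{(k)}(p)=\langle\nu_{kk}\rangle$ is a polynomial in $p$, and $p_S^{(k)}$ is defined by the self-consistency equation $f_S^{(k)}(p)=p$. Our result is the following.

*For every $k\ge1$ and $S\ge2$, this equation has exactly one root $p_S^{(k)}$ in $[0,1]$, and the root is positive. For fixed $k$ and all sufficiently large $S$, it is given by a convergent power series in $S^{-1/2}$, and*

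$$p_S^B-p_S^{(k)}=\frac{(k-1)(k-2)}{12}\,S^{-5/2}+O(S^{-3}), \tag{7}$$

*where the implied constant depends on $k$. For $k\le2$, the difference vanishes for every $S\ge2$.*

**The root is unique.** For the moment, give the input $\nu$'s mean $a$ and the input $\mu$'s mean $b$. The outputs of a cell $(i,j)$ are computed from a translate of $T_{i+j-k}$, so their means depend only on $i+j$. Conservation, applied to one antidiagonal after another, therefore gives

$$\langle\nu_{kk}\rangle-a=\langle\mu_{kk}\rangle-b .$$

By monotonicity, the left side is nonincreasing in $b$ and the right side is nonincreasing in $a$. Their common value is thus nonincreasing in both variables, and so $f_S^{(k)}(p)-p$ is nonincreasing on $[0,1]$.

This polynomial is at most $0$ at $p=1$. It is positive at $p=0$, since with positive probability the matches are exactly the cells of column $k$, and then $\nu_{kk}=1$. A nonzero polynomial cannot vanish on an interval, so it has exactly one root in $[0,1]$.

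**An exact identity.** Fix an arbitrary array of matches on $T_k$ and average $\nu_{kk}$ over the inputs alone. Like any function of finitely many binary variables, the result has a unique expansion

$$\sum_{E\subseteq T_k}c_E(p)\,\epsilon_E .$$

The coefficients $c_E(p)$ are polynomials in $p$ that do not depend on $S$.

Write $p=u/(1+u)$ with $0\le u\le1$. By (4), the density $p$ is stationary for independent matches of mean $u^2$. Averaging the expansion over string matches, and alternatively over these independent matches, gives

$$f_S^{(k)}(p)=\sum_Ec_E(p)\,q^{\rho(E)},\qquad p=\sum_Ec_E(p)\,u^{2|E|}.$$

Subtracting, we obtain

$$f_S^{(k)}(p)-p=(q-u^2)\,H(u,q)-q^3D(u,q), \tag{8}$$

where

$$H=\sum_{E\ne\emptyset}c_E(p)\,\frac{q^{|E|}-u^{2|E|}}{q-u^2},\qquad D=\sum_Ec_E(p)\,d_E(q).$$

Both $H$ and $D$ are polynomials in $p,u,q$, and hence are analytic in $(u,q)$ near the origin. There only single cells contribute to $H$ and, by (6), only rectangles contribute to $D$:

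$$H(0,0)=\sum_{|E|=1}c_E(0),\qquad D(0,0)=-\sum_{E\text{ a rectangle}}c_E(0). \tag{9}$$

**The count.** At $p=0$ all inputs vanish. The same inputs are produced by (2) if we put no matches outside $T_k$. Therefore

$$\nu_{kk}=L_{kk}-L_{k-1,k},$$

where both terms are lengths of longest chains in $T_k$.

To find $c_E(0)$, we may set the variables outside $E$ to zero. If $E$ misses column $k$, the two lengths are then equal and $c_E(0)=0$. If $E$ meets column $k$, the monomial $\epsilon_E$ cannot occur in $L_{k-1,k}$, so $c_E(0)$ is its coefficient in $L_{kk}$.

For a single cell this coefficient is $1$. For a rectangle, call its variables $\epsilon_1,\dots,\epsilon_4$, with $\epsilon_1$ at the lower left and $\epsilon_4$ at the upper right. These two corners form the only possible chain of length two, so

$$L_{kk}=1-\prod_{m=1}^4(1-\epsilon_m)+\epsilon_1\epsilon_4,$$

and the coefficient is $-1$.

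Column $i$ of $T_k$ has $i$ cells. A rectangle meeting column $k$ is specified by two cells of one column $i<k$. Hence (9) becomes

$$H(0,0)=k,\qquad D(0,0)=\sum_{i<k}\binom i2=\binom k3. \tag{10}$$

**The expansion.** Put $x=S^{-1/2}$, so that $q=x^2$ and $p_S^B=x/(1+x)$. The right side of (8) vanishes if

$$u=x\sqrt{1-x^4\,\frac{D(u,x^2)}{H(u,x^2)}}. \tag{11}$$

Since $H(0,0)\neq0$, the right side of (11) is analytic near $(u,x)=(0,0)$. It vanishes identically at $x=0$. The analytic implicit function theorem therefore gives an analytic solution $u(x)$ with $u(0)=0$. By (10) and (11),

$$u(x)=x-\frac1{2k}\binom k3x^5+O(x^6).$$

For small $x>0$ we have $0<u(x)<1$, so $u/(1+u)$ is the unique root $p_S^{(k)}$. Consequently

$$p_S^B-p_S^{(k)}=\frac{x-u}{(1+x)(1+u)}=\frac1{2k}\binom k3x^5+O(x^6),$$

which is (7). For $k\le2$ the triangle has at most three cells and contains no cycle. Then $D=0$, and $u=x$ makes (8) vanish for every $S\ge2$. This completes the proof. ∎

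## V. Conclusion

At every fixed level $k\ge3$, the correction to the Bernoulli Matching value has order exactly $S^{-5/2}$, and its coefficient diverges with $k$. Formula (1) reproduces the values $1/6$, $1/2$ and $1$ computed in [6].

The prediction of cubic growth in [6] counted all the rectangles of the triangle, about $k^4/24$, and was explicitly conditional on the absence of cancellations. There is such a cancellation: a rectangle that misses the last column contributes equally to $L_{kk}$ and $L_{k-1,k}$. Only $\binom k3$ rectangles remain, and the growth of $A_k$ is quadratic.

The $S^{-3/2}$ law for $\gamma_S^B-\gamma_S$ and the approach of $\gamma_S^{(k)}$ to $\gamma_S$ are numerical observations in [6], and we have not proved them. The quadratic growth does fit the first observation. At density $p_S^B$, a value $\nu=1$ travels about $\sqrt S$ cells before meeting a value $\mu=1$, and $k^2S^{-5/2}$ equals $S^{-3/2}$ at $k=\sqrt S$. This remark is only heuristic, because our error bound in (7) is not uniform in $k$.

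## Appendix. Coupling approach to the Bernoulli Matching model

Here the matches are independent with mean $1/S$. We trap the gradients between those of two stationary processes, as is done for Hammersley's process in [10,11]. Varying the two boundary parameters separately is an idea used for exponential weights in [12]. The argument needs neither the limit shape as an input nor the estimates on optimal paths used in [5].

For $w=1/S$, the solution $b$ of (4) is

$$a^*=\frac{1-a}{1+(S-1)a}.$$

The map $a\mapsto a^*$ is a decreasing, strictly convex involution of $[0,1]$.

Let $L$ solve (2), with $L_{00}=0$ and with boundary gradients $\nu_{i0}$ and $\mu_{0j}$ in $\{0,1\}$ that are independent of each other and of the matches. Let their means be $p_1$ and $p_2$, and assume $p_1\le p_2^*$. This includes the range $0\le p_1,p_2\le p_S^B$ considered in [6].

Fix $r>0$, and let $p$ be the unique minimizer of $g(a)=a+ra^*$ on $I=[p_1,p_2^*]$. Differentiation shows that $p$ is the point of $I$ nearest to $(\sqrt{rS}-1)/(S-1)$. We prove the following.

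*As $i\to\infty$ with $j/i\to r$, any fixed number of distinct gradients $\nu_{ij},\mu_{ij}$ on a common antidiagonal become independent, with means $p$ for the $\nu$'s and $p^*$ for the $\mu$'s. Moreover, $L_{n,\lfloor rn\rfloor}/n\to p+rp^*$ almost surely.*

Take independent variables $U_i,V_j$, uniform on $(0,1)$ and independent of the matches. Let $L^{a,b}$ be the solution of (2) with boundary gradients $\nu_{i0}=\mathbf 1\{U_i\le a\}$ and $\mu_{0j}=\mathbf 1\{V_j\le b\}$, always using the same matches. Thus $L=L^{p_1,p_2}$, and $L^{a,b}$ is nondecreasing in $a$ and $b$.

Sum the gradients of $L^{a,a^*}$ along the horizontal axis and then up to $(i,j)$. By stationarity, this writes $L^{a,a^*}_{ij}$ as a sum of two binomial variables, with parameters $(i,a)$ and $(j,a^*)$. Hence $L_{ij}^{a,a^*}/i\to g(a)$ in probability.

Now take $a\in I$ with $a>p$. Then

$$L^{a,a^*}=\max\big(L^{a,p_2},L^{p_1,a^*}\big),\qquad L^{p_1,a^*}\le L^{p,p^*}. \tag{12}$$

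The equality holds on the axes, and extends because the maximum of two solutions of (2) is a solution. The inequality holds because $p_1\le p$ and $a^*<p^*$.

Since $g(a)>g(p)$, with probability tending to one we have $L^{a,a^*}>L^{p,p^*}$ at $(i,j)$, $(i-1,j)$ and $(i,j-1)$. On this event, (12) forces $L^{a,a^*}=L^{a,p_2}$ at these three points. Monotonicity then gives

$$\nu_{ij}\le\nu_{ij}^{a,p_2}=\nu_{ij}^{a,a^*},\qquad \mu_{ij}\ge\mu_{ij}^{a,p_2}=\mu_{ij}^{a,a^*}.$$

The gradients of $L^{a,a^*}$ and $L^{p,p^*}$ are also ordered by monotonicity. Their $\nu$'s therefore differ with probability $a-p$, and their $\mu$'s with probability $p^*-a^*$. Letting $a\downarrow p$, we conclude that

$$P\big(\nu_{ij}\le\nu_{ij}^{p,p^*},\ \mu_{ij}\ge\mu_{ij}^{p,p^*}\big)\to1. \tag{13}$$

If $I$ contains no $a>p$, then $p^*=p_2$ and (13) follows directly from monotonicity.

Exchanging the axes replaces $(p_1,p_2,r,p)$ by $(p_2,p_1,1/r,p^*)$ and yields the opposite inequalities. Thus the gradients of $L$ at $(i,j)$ equal those of $L^{p,p^*}$ with probability tending to one. The latter are independent along each antidiagonal by stationarity, which proves the first assertion.

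Summing the mean gradients along a monotone lattice path through the points $(n,\lfloor rn\rfloor)$ now gives $\langle L_{n,\lfloor rn\rfloor}\rangle/n\to p+rp^*$. For almost sure convergence we use the bounded differences inequality [13]: a function of $m$ independent arguments, each of which can change it by at most $1$, deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/m}$. Here the arguments are the $n$ columns of matches and the boundary gradients, so $m\le(2+r)n$. The hypothesis holds because a directed path collects at most one match in each column and each boundary gradient at most once. The Borel–Cantelli lemma finishes the proof. ∎

In particular, for $p_1=p_2=0$ and $1/S\le r\le S$, we recover

$$p=\frac{\sqrt{rS}-1}{S-1},\qquad p^*=\frac{\sqrt{S/r}-1}{S-1},\qquad \lim_{n\to\infty}\frac{L_{n,\lfloor rn\rfloor}}n=\frac{2\sqrt{rS}-r-1}{S-1}.$$

For $r$ outside this range the limit is $\min(1,r)$.

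## References

[1] V. Chvátal and D. Sankoff, *Longest common subsequences of two random sequences*, J. Appl. Probab. **12**, 306 (1975).

[2] M. Kiwi, M. Loebl and J. Matoušek, *Expected length of the longest common subsequence for large alphabets*, arXiv:math/0308234.

[3] T. Seppäläinen, *Increasing sequences of independent points on the planar lattice*, Ann. Appl. Probab. **7**, 886 (1997).

[4] J. Boutet de Monvel, *Extensive simulations for longest common subsequences*, Eur. Phys. J. B **7**, 293 (1999).

[5] A.-L. Basdevant, N. Enriquez, L. Gerin and J.-B. Gouéré, *Discrete Hammersley's lines with sources and sinks*, arXiv:1503.00507.

[6] J. Boutet de Monvel, *Mean-field approximations to the longest common subsequence problem*, arXiv:cond-mat/9810119.

[7] J. Blasiak, *Longest common subsequences and the Bernoulli matching model: numerical work and analyses of the r-reach simplification*, arXiv:math/0412375.

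[8] A. Tiskin, *The Chvátal–Sankoff problem: Understanding random string comparison through stochastic processes*, Zap. Nauchn. Sem. POMI **517**, 191 (2022); arXiv:2212.01582.

[9] C. M. Fortuin and P. W. Kasteleyn, *On the random-cluster model I*, Physica **57**, 536 (1972).

[10] E. Cator and P. Groeneboom, *Hammersley's process with sources and sinks*, arXiv:math/0506590.

[11] E. Cator and L. Pimentel, *On the local fluctuations of last-passage percolation models*, arXiv:1311.1349.

[12] E. Emrah, C. Janjigian and T. Seppäläinen, *Optimal-order exit point bounds in exponential last-passage percolation via the coupling technique*, arXiv:2105.09402.

[13] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics 1989 (Cambridge University Press), p. 148.
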